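# A Sharp Time Limit for Pruning Experts by Their Routers in Fine-tuned Sparse Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A fine-tuned mixture of experts (MoE) can be compressed by removing the experts whose routers changed least in $l_2$ norm. Chowdhury et al. (2024) state that this preserves test accuracy after any $T=\Omega(\sqrt d/\eta_e)$ fine-tuning steps, where $d$ is the token dimension and $\eta_e$ is the expert learning rate. We show that, in their model and with their scaling of the learning rates, the guarantee ends at $T=\Theta(d^{5/4}\sqrt{\log d}/\eta_e)$. Up to this time the method is correct on every instance. Afterwards it can rank the only two essential experts last. The pruned model is then close to random guessing, and further fine-tuning cannot repair it. No other function of the pre-trained and fine-tuned routers lasts longer. Beyond the same threshold, we construct two instances whose routers agree exactly before and after exact-gradient fine-tuning, although their essential experts are disjoint.

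## 1 Introduction

A sparse MoE layer applies only a few of its subnetworks, the *experts*, to each token (Shazeer et al., 2017). All experts must nevertheless be stored. This motivates deleting those that a downstream task does not need.

Chowdhury et al. (2024) proposed ranking the experts by the change of their router's $l_2$ norm during fine-tuning. The score needs no data and reads only a small part of two checkpoints. It has since been used to quantize experts (Chowdhury et al., 2026) and to prune language models (Janati et al., 2026).

The original guarantees, Theorems 4.3 and 4.5 of Chowdhury et al. (2024), require at least order $\sqrt d/\eta_e$ steps and state no upper limit. Their proofs use a number of steps of exactly this order. Since the length of fine-tuning is seldom chosen with pruning in mind, we ask:

> *For how long during fine-tuning do the routers reveal which experts are essential?*

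We answer this up to a constant factor, keeping the architecture, data model and training rule of that paper. Our contributions are as follows.

**1. A sharp time limit for the router-norm method.** After $Cd^{5/4}\sqrt{\log d}/\eta_e$ steps, the method can prune the essential experts first (Theorem 4.3). The published guarantees therefore need an upper bound on $T$. They can be extended from order $\sqrt d/\eta_e$ to $cd^{5/4}\sqrt{\log d}/\eta_e$ steps (Theorem 4.6), so both the exponent and the logarithm are tight.

**2. The same limit for every rule based on the two router checkpoints.** For exact gradients and two tokens per expert, no such rule can safely remove even one expert beyond the threshold (Theorem 4.4). In this sense the change in $l_2$ norm is an optimal router score.

## 2 Related Works

**Expert pruning.** Early methods rank experts by the tokens they receive (Chen et al., 2022a; Koishekenov et al., 2023). The closest work to ours is Chowdhury et al. (2024), whose model and pattern-wise form of the gradients we adopt. Chowdhury et al. (2026) allow two task-relevant patterns per class. At a prescribed order of training time, they show that experts for the rarer pattern have the smaller norm change. That result compares useful experts with one another, whereas our reversal favors dispensable experts and needs only one pattern per class. Janati et al. (2026) apply the absolute norm change after a brief adaptation. We know of no earlier result that locates a time limit for these scores.

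**Limits of pruning scores.** Engmann et al. (2026) find empirically that routing statistics predict the effect of removing an expert poorly. Zhang (2026) exhibits pairs of problems that share certain moment or curvature statistics but favor opposite pruning masks. Theorem 4.4 uses the same classical two-instance principle. Here the matching observations must be produced by two actual training runs, and Theorem 4.6 shows that this is impossible in the window before the threshold.

**Dynamics of softmax gates.** Chen et al. (2022b) and Chowdhury et al. (2023) analyze feature learning in MoE layers. Softmax weights trained jointly with their values are studied by Tian et al. (2023), Varre et al. (2026) and Xu et al. (2026). The slow growth of a saturated logit is familiar from this literature, and our Lemma 4.1 is a version of it. The new ingredient is the competing motion of many unsaturated logits.

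## 3 Method

### 3.1 The Mixture-of-Experts Architecture

An input $x$ consists of $n\ge l$ tokens $x^{(j)}\in\mathbb R^d$, where $l\ge2$ is a constant. Expert $s\in[k]$ has a router $w_s$, neurons $w_1^{(s)},\dots,w_m^{(s)}$ and a fixed sign $a^{(s)}\in\{\pm1\}$. It selects the set $J_s(x)$ of the $l$ tokens with the largest routing values $\langle w_s,x^{(j)}\rangle$, with ties broken arbitrarily. The gating values $G_j^{(s)}$ are the softmax of the routing values over $J_s(x)$. The output is

$$f(x)=\sum_{s\in[k]}f_s(x),\qquad f_s(x)=a^{(s)}\sum_{j\in J_s(x)}G_j^{(s)}\sum_{r=1}^m\mathrm{ReLU}\big(\langle w_r^{(s)},x^{(j)}\rangle\big).$$

Let $S_1$ and $S_2$ be the sets of experts with sign $+1$ and $-1$. A sample $(x,y)$ is classified correctly if $yf(x)>0$.

### 3.2 Expert Pruning Methods

After $T$ steps, let

$$\Delta_s=\|w_s^{(T)}\|-\|w_s^{(0)}\|,\qquad \phi_s=w_s^{(T)}-w_s^{(0)}.$$

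The *router-norm method* keeps the experts with the largest $\Delta_s$, separately in $S_1$ and $S_2$. It deletes the other terms of $f$.

More generally, a *router-only rule* chooses the experts to keep as an arbitrary function of $(w_s^{(0)},w_s^{(T)},a^{(s)})_{s\in[k]}$ and the hyperparameters, including $T$. After either kind of pruning, the remaining experts may be fine-tuned again.

## 4 Theoretical Limits of the Expert Pruning Method

### 4.1 Key Theoretical Findings

The relevant clock is $\tau=T\sqrt{m\eta_e\eta_r}$, where $\eta_r$ is the router learning rate.

**(I) The router of an essential expert nearly stops.** Its gate on the task-specific token saturates, and it moves only $O(\log\tau)$.

**(II) The router of a dispensable expert can keep moving.** Consider an expert that selects the task-specific token of the *opposite* class. Irrelevant tokens then receive smaller gates in that class than in the expert's own. This creates a gradient along them even when they are independent of the label. Each of $\Theta(d)$ router coordinates drifts by order $(\tau/d)^2$, giving a norm of order $\tau^2/d^{3/2}$.

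**(III) The routers stop being informative when these quantities meet.** This happens at the order

$$\tau_*:=d^{3/4}\sqrt{\log d}.$$

### 4.2 The Analysis Setup

Fix constants $K\ge4$ and $0<\delta\le1/10$. Positive constants $c,C$ and those hidden in asymptotic notation depend only on $l,K,\delta$. The dimension $d$ is sufficiently large.

**The data model.** Tokens belong to an orthonormal basis of $\mathbb R^d$, whose elements are called patterns. The label is uniform on $\{\pm1\}$. Exactly one token is task-specific: it is $o_1$ if $y=+1$ and $o_2$ if $y=-1$. Every other pattern is irrelevant. It occurs with the same probability in both classes, and this probability is at most $\mu:=K/d$.

**The pre-trained model.** Routers have norm at most $R:=\frac12\log l$, and neurons have norm at most $C_2$. The set $S_1$ contains an *important* expert $s$, meaning that at initialization:

- it gives $o_1$ a gate of at least $1/l$ with probability at least $1/K$, given $y=+1$;
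- $|\langle w_s^{(0)},o_1-q\rangle|\ge1/(Kd)$ for every irrelevant $q$ that occurs;
- at least $m/K$ of its neurons satisfy $\langle w_r^{(s)},o_1\rangle\ge0$.

The same holds for $S_2$ with the classes exchanged. A distribution and a pre-trained model with these properties form an *admissible instance*. These are the assumptions of Chowdhury et al. (2024), with the constants named and their minimal separation read as a lower bound.

**Training method.** As in that paper, we run SGD on $1-yf(x)$, with the selected sets held fixed when differentiating and $\mathrm{ReLU}'(0)=1$. Each step uses a fresh batch of size $B$, and $B=\infty$ denotes exact gradients. Put

$$\epsilon=m\eta_r/\eta_e,\qquad h=\eta_e\sqrt\epsilon,\qquad \beta=C_2\sqrt\epsilon,\qquad \tau=hT.$$

For a small constant $c_0$ and a large constant $C_0$, we assume throughout that

$$0<h\le\beta\le c_0/\sqrt d,\qquad B\ge C_0\,d\log(dT).\tag{1}$$

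The first condition says that $\eta_e\le C_2$ and $\eta_r\le c_0^2\eta_e/(mdC_2^2)$. The scaling of Chowdhury et al. (2024) has $C_2=\Theta(1)$ and $\eta_r$ of order $\eta_e/(md)$. Then $\tau=\Theta(1)$ corresponds to their $T=\Theta(\sqrt d/\eta_e)$, and $\tau_*$ corresponds to $T=\Theta(d^{5/4}\sqrt{\log d}/\eta_e)$.

We call $\sqrt\epsilon\,|f_s(x)|/m$ the *strength* of expert $s$ on $x$.

**The hard instances.** Let $D=\lfloor d/3\rfloor$, and choose distinct irrelevant patterns $q_i,\bar q_i$ for $i\in[D]$. A *paired distribution* draws a group $i$ with probability $\pi_i\le4/d$, independently of $y$. The input consists of the task-specific token, one copy of $q_i$ and $l-1$ copies of $\bar q_i$. The remaining patterns are unused.

A batch is *regular* if, for each group $i$ and each label, their joint frequency is $\omega\pi_i/2$ with $|\omega-1|\le\xi$. The constant $\xi\le1/2$ is fixed in Appendix C.

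Let $L\subset[D]$ have size $N=\lfloor\delta D\rfloor$, and let $b=1/20$. We use two kinds of experts in $S_1$. In both, every nonzero neuron coordinate has magnitude $C_2/\sqrt d$.

- A *specialist* has neurons that are positive along $o_1$ and negative along all other patterns. Its router ranks $o_1$ strictly above every $q_i$ and $\bar q_i$.
- A *decoy* has neurons that are positive along $q_i$ for $i\in L$, zero along $o_2$, and negative along all other patterns. Its router is

$$\tilde w=b\Big(o_2-o_1+\frac1N\sum_{i\in L}q_i\Big).\tag{2}$$

A decoy initially never selects $o_1$. It is therefore unimportant for its own class in the sense of Chowdhury et al. (2024).

### 4.3 Main Results on Expert Pruning

Lemmas 4.1 and 4.2 describe the two kinds of experts and lead to the lower bounds in Theorems 4.3 and 4.4. Lemma 4.5 leads to the matching guarantee in Theorem 4.6.

**Lemma 4.1 (Specialists saturate).** *On a paired distribution with regular batches, a specialist $s\in S_1$ satisfies the following after $T$ steps.*

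*(i) Its strength is at least $\tau/(4l^2)$ on every positive input and zero on every negative input.*

*(ii) $\|\phi_s\|\le C\log(2+\tau)$.*

The expert thus keeps gaining strength at a linear rate while its router hardly moves.

**Lemma 4.2 (Decoys keep moving).** *On the paired distribution with $\pi_i=1/D$ and regular batches, a decoy $s\in S_1$ satisfies the following after $T\ge2$ steps.*

*(i) Its strength is at most $\beta+\tau/D$ on every input. On groups outside $L$ it is zero, and it stays zero under further training.*

*(ii) $\|\phi_s\|\ge c\sqrt d\,\min\{\tau/d,1\}^2$.*

*(iii) If $\tau\le cd$, it still never selects $o_1$.*

By (iii), the decoy is still unimportant when its router overtakes that of the specialist.

**Theorem 4.3 (The essential experts are ranked last).** *Let $|S_1|,|S_2|\ge2$ and $k\le K\sqrt d$. There is an admissible instance, independent of $T$, with one specialist of each sign and the following property. Whenever*

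$$C\tau_*\le\tau\le\exp(d^{1/3}),\tag{3}$$

*with probability at least $1-1/d$:*

*(i) the unpruned model has zero test error, and so do the two specialists alone;*

*(ii) each specialist has the strictly smallest $\Delta_s$ among the experts of its sign;*

*(iii) if the router-norm method removes at least one expert of each sign, the pruned model outputs $0$ on at least a $1-\delta$ fraction of each class, after any amount of post-pruning fine-tuning.*

*The same holds for the scores $|\Delta_s|$, $\|\phi_s\|$ and $\|w_s^{(T)}\|$.*

In (iii), every classifier based on the pruned output errs with probability at least $(1-\delta)/2$. Yet $k-2$ experts could have been removed at no cost. The next theorem shows that a different router score cannot avoid the problem.

**Theorem 4.4 (No router-only rule lasts longer).** *Let $l=2$, $k=4$ and $B=\infty$. For every $T$ satisfying (3), there are two admissible instances such that:*

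*(i) $a^{(s)}$, $w_s^{(0)}$ and $w_s^{(T)}$ are the same in both, for every $s$;*

*(ii) both unpruned models have zero test error, as do experts $\{1,3\}$ alone in the first instance and experts $\{2,4\}$ alone in the second;*

*(iii) in either instance, any pruned model $\hat f$ missing one of these two experts has $\mathbb P[y\hat f(x)\le0]\ge(1-\delta)/2$, after any amount of post-pruning fine-tuning.*

*Hence every router-only rule that removes at least one expert incurs this error on one of the instances. A randomized rule does so with probability at least $1/2$.*

The routers agree exactly, so neither unlimited precision nor comparisons between different routers can help. It remains to show that the threshold cannot be lowered.

**Lemma 4.5 (Before the threshold, a large change certifies an expert).** *Consider any admissible instance with $C\le\tau\le c\tau_*$, and put $V=\beta+2\mu\tau$. With probability at least $1-1/d$, the following hold after $T$ steps, together with their counterparts for $S_2$.*

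*(i) Every expert in $S_1$ has strength at most $V$ on every negative input.*

*(ii) A fixed important expert $s\in S_1$ has $\Delta_s\ge1.4\log\tau$ and strength $\Omega(\tau)$ on every positive input.*

*(iii) Every $s\in S_1$ with $\Delta_s\ge1.4\log\tau$ has strength at least $2KV$ on every positive input.*

Part (iii) assumes only the norm bounds on the expert's initialization. It therefore also covers experts that begin to select $o_1$ late in training.

**Theorem 4.6 (Generalization up to the threshold).** *Consider any admissible instance with $C\le\tau\le c\tau_*$. Suppose the router-norm method keeps $k_1\ge1$ experts of $S_1$ and $k_2\ge1$ experts of $S_2$, where*

$$1/K\le k_1/k_2\le K,\qquad k_1+k_2\le c\min\{d,\tau\sqrt d\}.$$

*Then, with probability at least $1-1/d$, the pruned model has zero test error without further fine-tuning.*

If $C$ is large, the bound on $k_1+k_2$ holds automatically for $k\le K\sqrt d$.

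## 5 Scope of the Results

Our results are worst-case statements about expert-choice routing, and we report no experiments. Theorem 4.4 is proved only for $l=2$ and exact gradients. It counts $y\hat f(x)\le0$ as an error and does not allow a new output bias to be fitted. Theorem 4.3 has none of these restrictions.

**Information outside the routers.** Theorem 4.4 does not constrain rules that read data, intermediate checkpoints or neurons. In our instances, the neurons of a specialist, scaled by $\sqrt\epsilon$, reach norm $\Omega(\tau)$. Those of a decoy have norm $O(1+\tau/\sqrt d)$. The average change in neuron magnitude, a baseline in Chowdhury et al. (2024), therefore ranks these instances correctly.

**The loss.** The analyzed update continues after the hinge loss reaches zero, but the lower bounds do not depend on this. Replacing $(C_2,\eta_e,\eta_r)$ by $(\alpha C_2,\alpha\eta_e,\eta_r/\alpha)$ in our instances preserves (1) and the router trajectories, and multiplies $f$ by $\alpha$. For small enough $\alpha$ we have $|f|<1$ during all $T$ steps. The run is then exactly SGD on the hinge loss.

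## 6 Conclusion

In the model of Chowdhury et al. (2024), the change in router norm identifies a sufficient set of experts until $\tau=\Theta(d^{3/4}\sqrt{\log d})$. After that, small drifts along many irrelevant patterns can outweigh the saturated motion along the relevant one, and the two router checkpoints can fail to determine the essential experts at all. This gives a worst-case reason to record router scores early in a long run. Whether token-choice routing has a similar threshold remains open.

## A Preliminaries

The training loss is linear in $f$, so the experts evolve independently once the batches are fixed. We treat $s\in S_1$. For $S_2$, exchange the classes. For a pattern $p$, define

$$u_p=\langle w_s,p\rangle,\qquad z_{r,p}=\sqrt\epsilon\,\langle w_r^{(s)},p\rangle,\qquad v_p=\frac1m\sum_r\max\{z_{r,p},0\}.$$

Let $\Gamma_p(x)$ be the total gate on the copies of $p$ in $x$. The strength is $\bar v(x)=\sum_p\Gamma_p(x)v_p$. Subscripts $1$ and $2$ on $u,v,\Gamma$ stand for $o_1$ and $o_2$, and $q$ always denotes an irrelevant pattern. With $\hat{\mathbb E}$ denoting the batch average, one step is

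$$z_{r,p}(t+1)=z_{r,p}(t)+h\,\mathbf 1[z_{r,p}(t)\ge0]\;\hat{\mathbb E}[y\Gamma_p],\tag{4}$$

$$u_p(t+1)=u_p(t)+h\,\hat{\mathbb E}\big[y\Gamma_p(v_p-\bar v)\big].\tag{5}$$

We use three facts.

**(F1)** We have $v_p(t)\le\beta+ht$. Moreover, $v_1$ is nondecreasing and $v_2$ is nonincreasing.

**(F2)** If $z_{r,p}(0)<0$ for all $r$, then $v_p=0$ at all times, including after pruning. The same holds for $p=o_2$ if $v_2(0)=0$.

**(F3)** If $x_{t+1}-x_t\le\min\{1,\gamma_te^{-x_t}\}$ with $\gamma_t\ge0$, then $e^{x_t}\le e^{x_0}+2\sum_{t'<t}\gamma_{t'}$.

The first two follow from (4). The third follows from $e^a\le1+2a$ for $0\le a\le1$.

## B Proof of Lemma 4.1

By (F2), $v_p=0$ for $p\ne o_1$. Negative inputs thus give zero output and zero gradient. By (5), step $t$ raises $u_1$ by

$$\iota_t=hv_1\hat{\mathbb E}[\Gamma_1(1-\Gamma_1)].$$

It lowers the irrelevant coordinates by nonnegative amounts with total $\iota_t$. Hence $o_1$ stays on top, and $\Gamma_1\ge1/l$ on positive inputs. These make up at least a quarter of each batch, so $v_1(t)\ge ht/(4l)$. This proves (i). With $A=\sum_{t<T}\iota_t$, we also obtain

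$$A\le\|\phi_s\|\le\sqrt2A.\tag{6}$$

Let $F_i=(1-\Gamma_1)/\Gamma_1\le l-1$ on the positive input of group $i$, and let $F=\sum_i\pi_iF_i$. Since $\Gamma_1(1-\Gamma_1)=F_i/(1+F_i)^2$, regularity gives

$$\frac{hv_1F}{4l^2}\le\iota_t\le hv_1F.$$

The quantity $F_i$ is the sum of the $l-1$ largest values of $e^{u_q-u_1}$ over the irrelevant tokens of the input. No $u_q$ increases, so $F(t+1)\le e^{-\iota_t}F(t)$. Therefore

$$\frac1{F(t+1)}\ge\frac{1+\iota_t}{F(t)}\ge\frac1{F(t)}+\frac{h^2t}{16l^3}.$$

Summing gives $1/F(t)\ge c(1+ht)^2$. By (F1), $\iota_t\le Ch/(1+ht)$, and so $A\le C\log(2+\tau)$. Part (ii) follows from (6). ∎

## C Proof of Lemma 4.2

We first describe the early phase, in a form that is also used in Appendix E.

**Lemma C.1.** *There are constants $0<\zeta<b/2$ and $\xi>0$ with the following property. Suppose $\pi_i=\theta\le1/D$ for $i\in L$ and the batches are regular. While $\theta ht\le\zeta$, the router of a decoy equals*

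$$\tilde w+Ho_2+\sum_{i\in L}(X_iq_i-Y_i\bar q_i),\qquad H\ge0,\quad 0\le X_i\le Y_i\le\zeta.\tag{7}$$

*In this period $H$ is nondecreasing, $c\theta ht\le v_{q_i}(t)\le1$, and $X_i(t)\ge c(\theta ht)^2$ for $t\ge2$.*

*Proof.* By (F2), only the $v_{q_i}$ with $i\in L$ can be nonzero. Groups outside $L$ therefore do not move the router.

Assume (7) at step $t$. Since $b/N\le\zeta$ for large $d$, we have $u_2>u_{q_i}>u_{\bar q_i}>u_1$ for $i\in L$. On the positive input of group $i$, the expert selects the $l$ irrelevant tokens. On the negative input, it selects $o_2$, $q_i$ and $l-2$ copies of $\bar q_i$. The respective gates $P_i$ and $Q_i$ of $q_i$ satisfy

$$\frac1l\le P_i\le\frac{e^{3\zeta}}l,\qquad Q_i\le\frac{e^{3\zeta}}{l-1+e^b}.$$

Let $\omega_i^\pm\theta/2$ be the batch frequencies of these two inputs, and let $\Gamma_{2,i}$ be the gate of $o_2$ on the negative one. By (4) and (5), one step adds the following amounts:

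$$\begin{aligned}
\text{to each } z_{r,q_i}:&\quad \tfrac{h\theta}2\,(\omega_i^+P_i-\omega_i^-Q_i),\\
\text{to } X_i:&\quad \tfrac{h\theta}2\,v_{q_i}\big(\omega_i^+P_i(1-P_i)-\omega_i^-Q_i(1-Q_i)\big),\\
\text{to } Y_i:&\quad \tfrac{h\theta}2\,v_{q_i}\big(\omega_i^+P_i(1-P_i)-\omega_i^-Q_i(1-Q_i-\Gamma_{2,i})\big),\\
\text{to } H:&\quad \tfrac{h\theta}2\sum_{i\in L}v_{q_i}\,\omega_i^-Q_i\Gamma_{2,i}.
\end{aligned}\tag{8}$$

We have $1/(l-1+e^b)<1/l\le1/2$, and $x(1-x)$ is strictly increasing on $[0,1/2]$. By continuity, we can fix $\zeta$ and $\xi$ so small that the brackets in the first two lines are at least a constant $c_1>0$.

Thus the neurons stay active on $q_i$, and $X_i$, $Y_i-X_i$ and $H$ are nondecreasing. Also,

$$c_1\theta ht/2\le v_{q_i}(t)\le\beta+\theta ht\le1.$$

Each step adds at most $h\theta$ to $Y_i$, so $Y_i(t+1)\le\theta h(t+1)$. This closes the induction. Summing the second line of (8) gives $X_i(t)\ge c_1^2\theta^2h^2t(t-1)/8$. ∎

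*Proof of Lemma 4.2.* Here $\theta=1/D$. Part (i) follows from (F2), (4) and regularity. Part (iii) follows from (7), which places $o_1$ last among the $l+1$ tokens of every positive input.

For (ii), put $\Psi=2u_2+\sum_{i\in L}u_{q_i}$ and $t_2=\lfloor\zeta D/h\rfloor$. Lemma C.1 gives

$$\Psi(t)-\Psi(0)\ge cN(ht/D)^2\qquad(2\le t\le t_2).\tag{9}$$

We claim that $u_2(t_2)\ge\log l$. Otherwise, all routing values stay bounded by a constant until $t_2$, so $Q_i\Gamma_{2,i}\ge c$. The last line of (8) then gives $H(t_2)=\Omega(N)$, a contradiction. Since $u_{\bar q_i}(t_2)\le0$, at time $t_2$ we have

$$u_2-u_{\bar q_i}\ge\log l\qquad\text{for all }i\in L.\tag{10}$$

Suppose (10) holds at some step, and consider the contribution to (5) of one sample from a group $i\in L$.

- A positive sample does not lower $u_{q_i}$, does not raise $u_{\bar q_i}$, and leaves $u_2$ unchanged.
- On a negative sample, (10) implies that $o_2$ is selected and $\Gamma_{\bar q_i}\le\Gamma_2$. Up to a common positive factor, the sample adds $\bar v\Gamma_2$ to $u_2$, adds $\bar v\Gamma_{\bar q_i}$ to $u_{\bar q_i}$, and subtracts $\bar v(\Gamma_2+\Gamma_{\bar q_i})$ from $u_{q_i}$.

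In both cases, neither $\Psi$ nor any difference in (10) decreases. By induction, $\Psi$ is nondecreasing after $t_2$. Cauchy–Schwarz and (9) now give

$$\|\phi_s\|\ge\frac{\Psi(T)-\Psi(0)}{\sqrt{N+4}}\ge c\sqrt d\,\min\{\tau/d,1\}^2.\qquad∎$$

## D Proof of Theorem 4.3

Take $\pi_i=1/D$. Let $S_1$ consist of one specialist with router $(o_1-o_2)/d$ and $|S_1|-1$ decoys. Build $S_2$ in the same way, with $o_1$ and $o_2$ exchanged and the same set $L$. The instance is admissible, with the specialists as its important experts.

By Chernoff's inequality, all batches are regular except with probability at most $4DT\exp(-\xi^2B/(6D))$. This is at most $1/d$ by (1).

On any input, the specialist of the correct sign has strength at least $\tau/(4l^2)$, and the other specialist has strength zero. The decoys have total strength at most $k(\beta+\tau/D)=O(1+\tau/\sqrt d)$. This proves (i).

For any constants $c',C'>0$, condition (3) with large enough $C$ implies

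$$c'\sqrt d\,\min\{\tau/d,1\}^2>C'\log(2+\tau)+2.\tag{11}$$

Indeed, if $\tau\le d$, the left side is at least $c'C^2\log d$ and the right side is $O(\log d)$. If $\tau>d$, the left side is $c'\sqrt d$ and the right side is $O(d^{1/3})$.

Each of the four scores is within $2\|w_s^{(0)}\|\le1$ of $\|\phi_s\|$. Lemmas 4.1 and 4.2 and (11) therefore give (ii) for all four. The method thus removes both specialists. By Lemma 4.2(i), the remaining model vanishes permanently on the groups outside $L$. These have probability at least $1-\delta$ in each class, which proves (iii). ∎

## E Proof of Theorem 4.4

We build one instance in which the Gram matrix of the eight router vectors is unchanged when specialists and decoys trade places. An orthogonal map then produces the second instance.

**Step 1: the family of instances.** Choose $L'\subset[D]\setminus L$ of size $N$. Put $\pi_i=\theta$ on $L\cup L'$, where

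$$0\le\theta\le\theta_1:=\min\{1/D,\zeta/\tau\},$$

and spread the remaining mass equally over the other groups. Then all $\pi_i\le4/d$.

Let $i\mapsto i'$ be an involution of $[D]$ that exchanges $L$ and $L'$ and fixes all other indices. Let $\Pi$ be the orthogonal involution that exchanges $o_1$ with $o_2$ and $q_i$ with $\bar q_{i'}$, and fixes the unused patterns. Since $l=2$, it exchanges the two class distributions, up to the order of the tokens.

Expert 1 is a specialist in $S_1$ with router

$$w=g\,o_1+\kappa\,o_2-\sum_i\lambda_iq_i,\qquad g\in[1/d,1],\quad\lambda_i>0.$$

Expert 2 is a decoy in $S_1$ with router $\tilde w$. Experts 3 and 4 lie in $S_2$ and are the images of experts 1 and 2 under $\Pi$. By symmetry they remain so during training, since no ties will occur on inputs that contribute a gradient.

By Lemma C.1 and symmetry among the groups of $L$, the displacement of the decoy is

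$$\tilde\phi=Ho_2+\sum_{i\in L}(Xq_i-Y\bar q_i),\qquad Y-X=H/N.$$

The last identity follows from (8). The vector $\tilde\phi$ is continuous in $\theta$, because (8) is a smooth recursion run for a fixed number of steps.

**Step 2: the specialist.** Suppose for now that expert 1 always selects $o_1$ and $\bar q_i$ on positive inputs. Step 4 verifies this. Its displacement is then

$$\phi=Ao_1-\sum_iA_i\bar q_i,\qquad A=\sum_iA_i.$$

Here $A_i(0)=0$ and

$$A_i(t+1)-A_i(t)=\frac{h\pi_i}2\,v_1(t)\,\psi\big(g+A(t)+A_i(t)\big),\qquad\psi(x)=\frac{e^x}{(1+e^x)^2},$$

while $v_1$ follows (4). The solution is continuous in $(\theta,g)$ and does not involve $\kappa$ or the $\lambda_i$. The $A_i$ take a common value $A_*$ on $L\cup L'$.

This recursion is the actual run of a specialist with sufficiently large $\lambda_i$. Appendix B therefore gives (6), $v_1(t)\ge ht/8$, and $A\le C\log\tau=O(d^{1/3})$.

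For $x\ge0$ we have $e^{-x}/4\le\psi(x)\le e^{-x}$. Jensen's inequality gives $\sum_i\pi_ie^{-A_i}\ge e^{-4A/d}\ge1/2$. Hence one step raises $A$ by at least $hv_1e^{-g-A}/16$, and raises $A_i$ by at most $h\pi_iv_1e^{-g-A}/2$. In particular, it raises $e^A$ by at least $hv_1e^{-1}/16$, so $e^A\ge c\tau^2$ at time $T$. Using $\tau\ge\tau_*$, we conclude that

$$A_i\le8\pi_iA\le32A/d,\qquad A\ge\tfrac32\log d.\tag{12}$$

**Step 3: choosing $\theta$ and $g$.** We arrange that

$$\|\phi\|=\|\tilde\phi\|,\qquad\langle w,\phi\rangle=\langle\tilde w,\tilde\phi\rangle.\tag{13}$$

The second equation reads $gA=b(H+X)$.

We use the Poincaré–Miranda theorem (Kulpa, 1997). It states that two continuous functions on a rectangle have a common zero if, for $j=1,2$, the $j$-th function is nonpositive where the $j$-th coordinate is smallest and nonnegative where it is largest. Apply it on $[0,\theta_1]\times[1/d,1]$ to

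$$\|\tilde\phi\|-\|\phi\|\qquad\text{and}\qquad g-\mathrm{clip}\big(b(H+X)/A\big),$$

where $\mathrm{clip}$ projects onto $[1/d,1]$. The second function has the required signs by construction. The first is negative at $\theta=0$, where $\tilde\phi=0$. It is positive at $\theta=\theta_1$ by Lemma C.1 and (11). Fix a common zero.

We now show that the clipping is inactive. For $l=2$ we have $Q_i+\Gamma_{2,i}=1$, $Q_i\le e^{-H}$ and $P_i(1-P_i)\ge1/5$. Put $\gamma_t=Nh\theta v_{q_i}(t)/2\le1$. By (8), step $t$ raises $H$ by at most $\gamma_te^{-H}$ and raises $NY$ by at least $\gamma_t/5$. By (F3) and (6),

$$e^H\le1+10NY\le1+10\sqrt N\,\|\tilde\phi\|\le1+15\sqrt N A.$$

So $H\le\frac12\log d+\log A+O(1)$, and (12) gives $H\le A/2$. It follows that

$$N(X^2+Y^2)=\|\phi\|^2-H^2\in\big[\tfrac34A^2,\,2A^2\big].$$

Since $0\le Y-X\le A/(2N)$, we obtain

$$H\le A/2,\qquad A/2\le\sqrt NX\le A,\qquad A/2\le\sqrt NY\le\sqrt2A.\tag{14}$$

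Hence $b(H+X)/A\in[b/(2\sqrt N),b]\subset(1/d,1)$. The clipping is inactive, (13) holds, and $g\le b$.

**Step 4: choosing $\kappa$ and the $\lambda_i$.** Put $\lambda_i=\lambda$ on $L$, $\lambda_i=\lambda'$ on $L'$, and $\lambda_i=b/\sqrt D$ elsewhere. We need three more equations:

$$\begin{aligned}
\langle w,\Pi\tilde\phi\rangle=\langle\tilde w,\Pi\phi\rangle&\iff gH+NY\lambda'=b(A-A_*),\\
\langle w,\tilde\phi\rangle=\langle\tilde w,\phi\rangle&\iff\kappa H-NX\lambda=-bA,\\
\langle w,\Pi\phi\rangle=\langle\tilde w,\Pi\tilde\phi\rangle&\iff\kappa A+\textstyle\sum_i\lambda_iA_i+bH=0.
\end{aligned}\tag{15}$$

The first determines $\lambda'$, and (12) and (14) give $\sqrt N\lambda'\in[b/5,2b]$. For each $\kappa\in[-b,0]$, the second determines $\lambda$, with $\sqrt N\lambda\in[b/2,2b]$.

With these choices, the left side of the third equation is continuous in $\kappa$ and positive at $\kappa=0$. At $\kappa=-b$ it is at most $A(-b/2+2b/\sqrt N)<0$. So (15) has a solution.

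By (12), $\lambda_i\ge b/(5\sqrt d)>A_i$ for all $i$. As the $A_i(t)$ are nondecreasing, $\bar q_i$ stays above $q_i$ throughout training. By induction on $t$, the selection assumed in Step 2 is the actual one. We also have $\|w\|^2\le11b^2$ and $\|\tilde w\|^2\le3b^2$.

**Step 5: the second instance.** Write

$$(\hat w_1,\dots,\hat w_4)=(w,\tilde w,\Pi w,\Pi\tilde w),\qquad(\phi_1,\dots,\phi_4)=(\phi,\tilde\phi,\Pi\phi,\Pi\tilde\phi),$$

and let $\sigma=(1\,2)(3\,4)$. Disjointness of supports gives $\langle\phi,\Pi\phi\rangle=\langle\tilde\phi,\Pi\tilde\phi\rangle=0$. The map $\Pi$ is symmetric and orthogonal. Together with (13) and (15), this yields, for all $s,s'$,

$$\langle\phi_s,\phi_{s'}\rangle=\langle\phi_{\sigma s},\phi_{\sigma s'}\rangle,\qquad\langle\hat w_s,\phi_{s'}\rangle=\langle\hat w_{\sigma s},\phi_{\sigma s'}\rangle.$$

Let $E$ be a linear isometry from the span of the $\hat w_s$ into the span of the unused patterns. Take the pre-trained routers to be

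$$w_s^{(0)}=\hat w_s+E\hat w_{\sigma s}.$$

The added components affect neither the training nor the inner products with the $\phi_s$. They also make

$$\langle w_s^{(0)},w_{s'}^{(0)}\rangle=\langle\hat w_s,\hat w_{s'}\rangle+\langle\hat w_{\sigma s},\hat w_{\sigma s'}\rangle$$

invariant under $\sigma$. The norms are at most $\sqrt{14}\,b<\frac12\log2$, and the specialists have separation at least $g\ge1/d$. This is the first admissible instance.

Two families of vectors with the same Gram matrix differ by an orthogonal map. So there is an orthogonal $U$ with $Uw_s^{(0)}=w_{\sigma s}^{(0)}$ and $U\phi_s=\phi_{\sigma s}$ for all $s$. To obtain the second instance, apply $U$ to all patterns and weights, and give expert $s$ the index $\sigma s$. Training commutes with $U$, and $\sigma$ preserves the signs. This proves (i).

Part (ii) follows from Lemma 4.1(i), since the decoys have strength at most $1$ by Lemma C.1.

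If the positive specialist is removed, (F2) gives $\hat f(x)\le0$ permanently on all groups outside $L$. The positive inputs in these groups have probability $(1-N\theta)/2\ge(1-\delta)/2$. The negative specialist is symmetric, which proves (iii). Finally, every index is a specialist in one of the two instances, and a router-only rule behaves identically on both. ∎

## F Proof of Lemma 4.5

Let $\mathcal G$ be the set of positive inputs on which the fixed important expert of $S_1$ initially selects $o_1$. It has probability at least $1/(2K)$. By Chernoff's inequality and (1), with probability at least $1-1/d$, every batch has two properties:

- each irrelevant pattern occurs in at most a $2\mu$ fraction of the samples;
- $\mathcal G$ and its counterpart for $S_2$ each contain at least a $1/(4K)$ fraction of the samples.

We work on this event.

**Proof of (i).** By (4) and (F1), every $s\in S_1$ satisfies

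$$v_p(t)\le V_t:=\beta+2\mu ht\le V\qquad(p\ne o_1).$$

This proves (i).

We record three consequences for later use. A sample contributes at most $\Gamma_qV_t$ to the average in (5) for $u_q$. So one step raises $u_q$ by at most $2\mu hV_t$. Since $\tau\le\tau_*$,

$$\tau V=O(1+\tau^2/d),\qquad\mu\tau V=o(1).\tag{16}$$

Therefore, for $t\le t'\le T$,

$$u_q(t')\le u_q(t)+1,\qquad u_q(t)\le R+1.\tag{17}$$

Finally, (5) gives

$$u_1(t+1)-u_1(t)\ge h\,(v_1(t)-V_t)\,\hat{\mathbb E}[\Gamma_1(1-\Gamma_1)].\tag{18}$$

**Proof of (ii).** Put $\nu=e^{-2R-2}/(4K^2l)$. Let $\tau_0$ be a large constant and $t_0=\lceil\tau_0/h\rceil$. Until $t_0$, each $u_q$ changes by $O(1/d)$, by (F1). It rises by at most $2\mu ht_0V_{t_0}=O(d^{-3/2})$.

*The expert keeps selecting $o_1$.* We show by induction that $u_1(t)\ge u_1(0)-1/(2Kd)$ for $t\le t_0$. While this holds, every occurring irrelevant pattern that started below $o_1$ stays strictly below it. So $o_1$ is selected on $\mathcal G$, with gate at least $e^{-2R-2}/l$. By (4), $v_1(t)\ge\nu ht$.

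By (18), $u_1$ can then decrease only at steps with $ht<2\beta/\nu$. There are at most $3\beta/(\nu h)$ such steps, and each has $V_t\le2\beta$. The total decrease is at most $6\beta^2/\nu$, which is at most $1/(2Kd)$ if $c_0$ is small. This closes the induction.

*The pattern $o_1$ reaches the top.* For $t_0/2\le t\le t_0$, we have $v_1(t)-V_t\ge\nu\tau_0/4$, so $u_1$ is nondecreasing. Suppose $u_1(t_0)<R+2$. During these steps, all routing values on positive inputs then lie in $[-R-2,R+2]$. Hence $\Gamma_1(1-\Gamma_1)$ is bounded below on $\mathcal G$ by a constant depending only on $l$. By (18), $u_1$ gains at least $c\tau_0^2$, with $c$ independent of $\tau_0$. This is a contradiction for large $\tau_0$, so $u_1(t_0)\ge R+2$.

By (17), (18) and induction, the following hold for $t_0\le t\le T$: $u_1$ is nondecreasing, $\Gamma_1\ge1/l$ on all positive inputs, and $v_1(t)\ge\nu ht\ge2V_t$. The final strength on positive inputs is thus at least $\nu\tau/l$.

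*The norm grows.* Let $M=\max_q(u_1(T)-u_q(T))$, and take $C$ large enough that $T\ge2t_0$. For $T/2\le t\le T$, (17) gives $u_1(t)-u_q(t)\le M+1$. So $\Gamma_1(1-\Gamma_1)\ge e^{-M-1}/l^2$ on positive inputs. Summing (18),

$$M\ge u_1(T)-(R+1)\ge u_1(T)-u_1(\lceil T/2\rceil)\ge c\tau^2e^{-M}.$$

For large $\tau$, this forces $M\ge1.99\log\tau$. Hence $\Delta_s\ge M/\sqrt2-R\ge1.4\log\tau$.

**Proof of (iii).** Fix any $s\in S_1$, and put

$$W=2KlV,\qquad\Lambda=R+1+\log(1+2l\tau W).$$

Note that $hW\le1$. Let $t_1$ be the first time at which $v_1>W$, or $T$ if there is none by then.

If $t_1<T$ and $u_1(T)>R+1$, then (17) gives $\Gamma_1\ge1/l$ on all positive inputs. The strength is then at least $W/l=2KV$, as required. It remains to show that $\Delta_s<1.4\log\tau$ when

$$t_1=T\qquad\text{or}\qquad u_1(T)\le R+1.\tag{19}$$

*The coordinate $o_2$.* By (5) and (17), one step raises $u_2$ by at most $hV\min\{1,le^{R+1-u_2}\}$. So $u_2(T)\le\Lambda$ by (F3).

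One step lowers $u_2$ by at most $hv_2\hat{\mathbb E}\Gamma_2$. The same step lowers every nonnegative $z_{r,o_2}$ by $h\hat{\mathbb E}\Gamma_2$. Hence the sum of $h\hat{\mathbb E}\Gamma_2$ over the steps with $v_2>0$ is at most $\beta+h$. The total decrease of $u_2$ is at most $\beta(\beta+h)\le1$. Thus $|u_2(T)|\le\Lambda$.

*The coordinate $o_1$.* Before $t_1$, all $v_p$ are at most $W$. By (16), $|u_q|\le R+2\mu\tau W\le R+1$ in this period. It follows that $\Gamma_1(1-\Gamma_1)\le le^{R+1-|u_1|}$, and (F3) applied to $|u_1|$ gives $|u_1(t_1)|\le\Lambda$.

From $t_1$ on, $u_1$ is nondecreasing by (18). Put $Z=u_1(T)-u_1(t_1)\ge0$. In either case of (19),

$$|u_1(T)|+Z\le\Lambda+2(R+1).$$

*The irrelevant coordinates.* For $t_1\le t<T$, split the contribution of a positive sample as

$$\Gamma_q(v_q-\bar v)=-\Gamma_q\Gamma_1(v_1-v_q)+\Gamma_q\sum_{q'}\Gamma_{q'}(v_q-v_{q'}).$$

The first terms are nonpositive, and their sum over $q$ is minus the sample's contribution to $u_1$. Their accumulated effect therefore has $l_1$ norm $Z$.

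Every other contribution to $u_q$ is at most $\Gamma_qW$ in absolute value. This includes those of negative samples and of steps before $t_1$. Their accumulated effect has $l_\infty$ norm at most $2\mu\tau W$ and $l_1$ norm at most $\tau W$. Its $l_2$ norm is thus at most $\sqrt{2\mu}\,\tau W$.

Combining the three parts and using (16),

$$\Delta_s\le2\Lambda+\sqrt{2\mu}\,\tau W+O(1)\le2\log(1+\tau^2/d)+O\big(1+\tau^2/d^{3/2}\big).$$

For $\tau\le\tau_*$ and large $d$, we have $\tau^2/d\le\tau^{0.67}$. The ratio $\tau^2/d^{3/2}$ is at most $1$ if $\tau\le d^{3/4}$. Otherwise it is at most $c^2\log d\le\frac43c^2\log\tau$. Taking $c$ small and $C$ large in $C\le\tau\le c\tau_*$ gives

$$\Delta_s\le1.35\log\tau+O(1)<1.4\log\tau.\qquad∎$$

## G Proof of Theorem 4.6

Work on the event of Lemma 4.5, and take a positive input. By the counterpart of Lemma 4.5(i), the retained experts of $S_2$ have total strength at most $k_2V$.

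Suppose first that the important expert of $S_1$ is retained. Its strength is at least $\nu\tau/l$. For small $c$,

$$k_2V\le c\,\tau\sqrt d\,\beta+2cd\mu\tau\le c(1+2K)\tau<\nu\tau/l.$$

Suppose instead that it is pruned. By Lemma 4.5(ii), all $k_1$ retained experts of $S_1$ then have $\Delta_s\ge1.4\log\tau$. By Lemma 4.5(iii), their total strength is at least $2Kk_1V>k_2V$.

In both cases the pruned output is positive. Exchanging the classes shows that it is negative on every negative input. ∎
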